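# WHICH SOLUTION DOES REGULARIZED TIME-STEPPING COMPUTE? STATE JUMPS AND MULTIPLIERS OF PASSIVE DIFFERENTIAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the limit of the regularized time-stepping method for linear differential variational inequalities over a polyhedron that are feasible at all times and passive with a positive definite storage function. In [X. Chen and Z. Wang, SIAM J. Optim., 23 (2013), pp. 1647–1671], Tikhonov regularization with parameter $\mu$ was introduced as a substitute for choosing a least-norm solution at each step of size $h$. We ask whether the two methods have the same limit. From an inconsistent initial state they need not, because the regularized method makes a jump that depends on $\lim h/\mu$. We characterize the systems for which this is always the minimum-energy jump. For a complementarity system with zero feedthrough and independent constraints, the condition is that the Gram matrix of the constraints be a Z-matrix. From a consistent initial state, with a piecewise analytic constraint input, both methods converge strongly to the least-norm multiplier, with no relation between $h$ and $\mu$. For a $C^\infty$ input the least-norm method can miss that multiplier. Finally, the regularized method gives both the minimum-energy jump and the least-norm multiplier for all systems of our class with constraint input in $W^{r,\infty}$ if and only if $h^r=O(\mu)$ and $\mu=o(h)$.

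**Keywords:** differential variational inequalities, passivity, Tikhonov regularization, least-norm solution, state jump, Z-matrix.

**AMS Subject Classifications:** 90C33, 65L20, 34A60

## 1. Introduction

Given a nonempty convex polyhedron $\Omega\subseteq R^m$, a matrix $M\in R^{m\times m}$ and a vector $q\in R^m$, we write
$$S(q)=\{y\in\Omega:\ (u-y)^T(My+q)\ge0\ \ \forall u\in\Omega\},\qquad D=\{q:\ S(q)\ne\emptyset\}.$$
We consider the linear differential variational inequality (DVI)
$$\begin{cases}\dot x(t)=Ax(t)+By(t)+f(t)\\ y(t)\in S(Qx(t)+g(t))\\ x(0)=x^0\in R^n,\quad t\in[0,T],\end{cases}\tag{1.1}$$
where $f$ and $g$ are Lipschitz continuous. In a weak solution the state $x$ is absolutely continuous, the multiplier $y$ is integrable, and the first two relations hold almost everywhere. The case $\Omega=R^m_+$ is the linear complementarity system (LCS).

Two assumptions are in force throughout.

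**(A1)** $M$ is positive semidefinite, not necessarily symmetric, and there is a symmetric positive definite $P$ such that $PBd=Q^Td$ whenever $(M+M^T)d=0$.

**(A2)** The set $C(t)=\{x:\ Qx+g(t)\in D\}$ is nonempty for every $t\in[0,T]$.

Assumption (A1) follows from the passivity inequality $x^TP(Ax+By)\le y^T(Qx+My)$ with $P$ positive definite. It holds for the diode circuit in [6, subsection 4.2]. Assumption (A2) is necessary for solvability. We impose no rank condition, so the multiplier need not be unique.

**Example 1.1.** *Take the LCS with $A=0$, $B=Q^T=(1,1)$, $M=0$, $f\equiv-1$, $x^0=0$ and $g=(0,\gamma)^T$, where $\gamma(t)\ge0$. The state is $x\equiv0$. Where $\gamma(t)>0$ we have $y(t)=(1,0)^T$. Where $\gamma(t)=0$, every $y\ge0$ with $y_1+y_2=1$ is admissible, and the one of least norm is $(\frac12,\frac12)^T$.*

A state is *consistent* if it lies in $C:=C(0)$. An inconsistent $x^0$ arises, for instance, when a switch is closed, and the state must then jump. The standard rule [5, 9] is the *minimum-energy jump* to $\Pi_Cx^0$, the projection onto $C$ in the norm $(x^TPx)^{1/2}$.

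Fix $\sigma\in[0,1]$, and let $h=T/N_h$ and $t_i=ih$. For $\mu>0$, the regularized time-stepping method of Chen and Wang [6] reads
$$\begin{aligned}x^{i+1}&=x^i+h\left[A(\sigma x^i+(1-\sigma)x^{i+1})+By^{i+1}+f(t_{i+1})\right],\\ y^{i+1}&\in S(Qx^{i+1}+g(t_{i+1})+\mu y^{i+1}).\end{aligned}\tag{1.2}$$
For $\mu=0$ we choose, among the solutions of each step, the one with the smallest $\|y^{i+1}\|$, and we put $h/\mu=\infty$. With $\sigma=0$ this is the least-norm method of Han, Tiwari, Camlibel and Pang [8]. We denote by $x^h_\mu$ the piecewise linear interpolant of the states, and by $y^h_\mu$ the function equal to $y^{i+1}$ on $(t_i,t_{i+1}]$.

In [8] the least-norm multipliers of a passive LCS are shown to converge weakly along subsequences. Brogliato and Rocca [2] study the implicit Euler method for passive descriptor systems. Camlibel, Heemels and Schumacher [4] showed, under a rank condition, that the unregularized method reproduces the minimum-energy jump. Lipschitz approximations of the diode characteristic are studied in [3].

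The results of [6] cover nonlinear $P_0$-function problems, but they are conditional. Boundedness and strong convergence of the multipliers are hypotheses in [6, Theorem 3.2], and [6, Theorem 3.3] gives a least-norm inequality only up to a correction term. The two methods are compared there numerically. To our knowledge, it has not been determined when they have the same limit.

We answer this question under (A1) and (A2).

1. If $h/\mu\to\theta\in[0,\infty]$, the states converge to the solution that starts at an explicit point $J_\theta x^0\in C$, and $J_\infty=\Pi_C$ (Theorem 3.3).
2. For finite $\theta$, we have $J_\theta=\Pi_C$ exactly when the infeasibility of $x$ depends only on $x-\Pi_Cx$ (Theorem 2.4). For an LCS with $M=0$ and $Q$ of full row rank, this means that $QB$ is a Z-matrix (Theorem 2.5).
3. The multipliers converge strongly to the least-norm multiplier if $g$ is piecewise analytic, or if $g\in W^{r,\infty}$ and $h^r=O(\mu)$ (Theorem 3.4).
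4. The resulting conditions $h^r=O(\mu)$ and $\mu=o(h)$ are both necessary (Theorem 3.5).

Our tools are Hoffman's bound [10], Robinson's treatment of polyhedral multifunctions [13], the energy argument for gradient flows [1], and the static Tikhonov selection argument [7]. It is well known that a gradient flow need not reach the nearest minimizer. What is decided here is when the flow generated by the regularization does so. The Z-matrix condition resembles the angle conditions known in vibro-impact mechanics [11, 12].

Section 2 treats the regularized variational inequality and the jump maps. Section 3 proves the convergence theorems. Section 4 contains exactly solvable examples.

## 2. Regularization and state jumps

The substitution $x\mapsto P^{1/2}x$ commutes with (1.2), so we assume $P=I$ from now on. All norms and projections are Euclidean, and $N_E(u)$ is the normal cone to a convex set $E$ at $u$. We use Hoffman's bound [10] in the following form. For each matrix $E$ there is a $\kappa$ such that
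$$\mathrm{dist}(u,\{u':Eu'\le b\})\le\kappa\|(Eu-b)_+\|$$
for all $u$, and all $b$ for which the set is nonempty.

### 2.1. The regularized variational inequality

Since $S(q)=(M+N_\Omega)^{-1}(-q)$, the map $-S$ is maximal monotone. For $y\in S(p)$ and $y'\in S(p')$ we have
$$\langle y-y',p-p'\rangle\le-(y-y')^TM(y-y').\tag{2.1}$$
The graph of $S$ is a finite union of convex polyhedra $\Gamma_j$, one for each face of $\Omega$. Let $D_j$ be the projection of $\Gamma_j$ onto the first factor. The domain of a maximal monotone map has convex closure [1], so $D=\bigcup_jD_j$ is a convex polyhedron.

By (2.1), differences of elements of $S(p)$ lie in $\ker(M+M^T)$. By maximality, the recession cone of $S(p)$ is $-N_D(p)$. Hence (A1) gives
$$Bd=Q^Td\qquad\text{if }d\in S(p)-S(p)\text{ or }d\in N_D(p).\tag{2.2}$$
Assumption (A1) also gives a $\beta\ge0$ with $\|(B-Q^T)d\|^2\le4\beta\,d^TMd$ for all $d$. Together with (2.1), this yields
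$$\langle e,B(y-y')\rangle\le\langle Qe-(p-p'),y-y'\rangle+\beta\|e\|^2\qquad\forall e\in R^n.\tag{2.3}$$
By (2.3) and Gronwall's inequality, the state of (1.1) is unique.

For $\mu>0$, let $S_\mu(q)$ be the unique $y$ with $y\in S(q+\mu y)$. The map $q\mapsto q+\mu S_\mu(q)$ is a resolvent of $-S$, so it is nonexpansive.

**Lemma 2.1.** *There is a constant $L$ for which the following hold.*

*(a) If $(p,y)$ and $(p',y')$ lie in the same $\Gamma_j$, then $y$ minimizes $\langle\cdot,p'-p\rangle$ over $S(p)$.*

*(b) Each $\bar q\in D$ has an open neighborhood $U(\bar q)$ with this property. If $p\in U(\bar q)$ and $y\in S(p)$, then some minimizer $\tilde y$ of $\langle\cdot,p-\bar q\rangle$ over $S(\bar q)$ satisfies $\|y-\tilde y\|\le L\|p-\bar q\|$. If moreover $p=q+\mu y$ with $\mu>0$, then*
$$\left\|y-\Pi_{S(\bar q)}\big((\bar q-q)/\mu\big)\right\|\le2L\|p-\bar q\|.$$

*(c) For all $q$ and all $\mu\in(0,1]$, $\ \|S_\mu(q)-\mu^{-1}(\Pi_Dq-q)\|\le L(1+\|q\|)$.*

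*Proof.* (a) The segment joining the two points lies in the graph of $S$. For $u\in S(p)$ and $0<s\le1$, (2.1) gives $\langle y+s(y'-y)-u,\,p'-p\rangle\le0$. Let $s\downarrow0$.

(b) Let $U(\bar q)$ be the complement of the union of those $D_j$ that do not contain $\bar q$. If $(p,y)\in\Gamma_j$ and $p\in U(\bar q)$, then $\bar q\in D_j$. Hoffman's bound gives $(\bar q,\tilde y)\in\Gamma_j$ with $\|y-\tilde y\|\le L\|p-\bar q\|$, and $\tilde y$ is a minimizer by (a). Consequently
$$\tilde y=\Pi_{S(\bar q)}\big(\tilde y+(\bar q-p)/\mu\big)=\Pi_{S(\bar q)}\big((\bar q-q)/\mu+\tilde y-y\big).$$
The second estimate follows because projections are nonexpansive.

(c) The slice $\{y:(p,y)\in\Gamma_j\}$ is a polyhedron with a fixed matrix and a right-hand side that is affine in $p$. After its lineality space is factored out, its vertices come from a finite list of affine functions of $p$. Its recession directions lie in $-N_D(p)$. Hence each $y\in S(p)$ can be written as
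$$y=z-\nu,\qquad\nu\in N_D(p),\qquad\|z\|\le L'(1+\|p\|),$$
with $L'$ independent of $p$ and $y$.

Apply this to $y=S_\mu(q)$ and $p=q+\mu y$. Then $q+\mu z-p=\mu\nu$, so $p=\Pi_D(q+\mu z)$ and $\|p-\Pi_Dq\|\le\mu\|z\|$. For a fixed point $(p^0,y^0)$ of the graph, the resolvent maps $p^0-\mu y^0$ to $p^0$. Thus $\|p\|\le\|q\|+2\|p^0\|+\|y^0\|$, and (c) follows. □

The next lemma shows that errors in the state, however large compared with $\mu$, do not disturb the Tikhonov selection along $\ker Q^T$.

**Lemma 2.2.** *Let $\mu_k>0$, $y_k=S_{\mu_k}(Qx_k+g_k)$ and $(x_k,g_k,\mu_k,y_k)\to(\bar x,\bar g,0,\bar y)$. Put $p=Q\bar x+\bar g$ and $Y=S(p)\cap(\bar y+\ker Q^T)$. If $\langle d,g_k-\bar g\rangle=o(\mu_k)$ for every $d\in Y-\bar y$, then $\bar y$ is the least-norm element of $Y$.*

*Proof.* Let $p_k=Qx_k+g_k+\mu_ky_k$. Along a subsequence all the points $(p_k,y_k)$ lie in one $\Gamma_j$, which then also contains $(p,\bar y)$. For $d\in Y-\bar y$, Lemma 2.1(a) and $Q^Td=0$ give
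$$0\le\langle d,p_k-p\rangle=\langle d,g_k-\bar g\rangle+\mu_k\langle d,y_k\rangle.$$
Dividing by $\mu_k$ and passing to the limit, we obtain $\langle d,\bar y\rangle\ge0$. □

### 2.2. The jump maps

We measure infeasibility by
$$v(t,x)=\Pi_D(Qx+g(t))-(Qx+g(t)),\qquad\rho(t,x)=\|v(t,x)\|.$$
Both functions are Lipschitz in $(t,x)$. The function $\rho(t,\cdot)$ is convex, and the gradient of $\frac12\rho(t,\cdot)^2$ is $-Q^Tv$.

**Lemma 2.3.** *There is an $a>0$ such that for all $t$, $x$, $\eta\in C(t)$ and $\tau\ge0$, with $v=v(t,x)$ and $\rho=\rho(t,x)$,*
$$\mathrm{dist}(x,C(t))\le a^{-1/2}\rho,\qquad\langle Q^Tv,\eta-x\rangle\ge\rho^2,\qquad\|Q^Tv\|^2\ge a\rho^2,\tag{2.4}$$
$$\rho(t,x-\tau Q^Tv)\ge(1+a\tau)\rho.\tag{2.5}$$

*Proof.* The first inequality follows from (A2) and Hoffman's bound. The second is the variational characterization of $\Pi_D$, tested at $Q\eta+g(t)$. Taking $\eta=\Pi_{C(t)}x$ in it gives the third. If $\rho>0$, convexity bounds the left side of (2.5) from below by $\rho+\tau\|Q^Tv\|^2/\rho$. The case $\rho=0$ is trivial. □

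Let $\Psi(x)=\frac12\rho(0,x)^2$ and $\mathrm{prox}_\tau=(I+\tau\nabla\Psi)^{-1}$. Let $\xi(s;x)$ solve $\xi'=-\nabla\Psi(\xi)$ with $\xi(0)=x$. Define
$$J_0x=\lim_{s\to\infty}\xi(s;x),\qquad J_\theta x=\lim_{i\to\infty}\mathrm{prox}_\theta^{\,i}\,x\quad(0<\theta<\infty),\qquad J_\infty x=\Pi_Cx.$$
By Lemma 2.3, $\rho$ decays exponentially along the flow and along the iteration. Since $\|\nabla\Psi\|\le\|Q\|\rho$, the limits exist and lie in $C$. Each $J_\theta$ is nonexpansive and fixes the points of $C$. In particular,
$$\|J_\theta x-\Pi_Cx\|\le\|x-\Pi_Cx\|.\tag{2.6}$$

**Theorem 2.4.** *The following statements are equivalent.*

*(1) $J_\theta=\Pi_C$ for some $\theta\in[0,\infty)$.*

*(2) $J_\theta=\Pi_C$ for all $\theta\in[0,\infty]$.*

*(3) $\Psi(x)=\Psi(x')$ whenever $x-\Pi_Cx=x'-\Pi_Cx'$.*

*Proof.* Clearly (2) implies (1).

Assume (1). Let $\eta=\Pi_Cx$, $\eta'=\Pi_Cx'$ and $\nu=x-\eta=x'-\eta'$, where we may suppose $\eta\ne\eta'$. Take $\bar\eta$ in the open segment $(\eta,\eta')$ and put $\bar x=\bar\eta+\nu$. Then $\Pi_C\bar x=\bar\eta$, and every vector in $N_C(\bar\eta)$ is orthogonal to $\eta'-\eta$.

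If $\theta>0$, the point $\hat x=\bar x+\theta\nabla\Psi(\bar x)$ satisfies $\mathrm{prox}_\theta\hat x=\bar x$. Hence $\Pi_C\hat x=J_\theta\hat x=J_\theta\bar x=\bar\eta$, and $\hat x-\bar x$ is orthogonal to $\eta'-\eta$. If $\theta=0$, then in the same way $\Pi_C\xi(s;\bar x)=\bar\eta$ for all $s\ge0$, so $\xi(s;\bar x)-\bar x$ is orthogonal to $\eta'-\eta$. In both cases $\langle\nabla\Psi(\bar x),\eta'-\eta\rangle=0$. Thus $\Psi$ is constant on the segment $[x,x']$, which is (3).

Assume (3). For a nonempty face $F$ of $C$, let $N_F$ be the normal cone to $C$ on the relative interior of $F$. The finitely many sets $F+N_F$ cover $R^n$, and on $F+N_F$ the map $\Pi_C$ coincides with $\Pi_{\mathrm{aff}F}$. By (3), $\Psi(\cdot+\nu)$ is constant on $F$ for each $\nu\in N_F$. Since $\Psi$ is continuously differentiable, $\nabla\Psi$ is orthogonal to $F-F$ throughout $F+N_F$.

Fix $x$ and put $x_\tau=\mathrm{prox}_\tau x$. If $x_\tau\in F+N_F$, then $x-x_\tau=\tau\nabla\Psi(x_\tau)$ is orthogonal to $F-F$. Therefore
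$$\Pi_Cx_\tau=\Pi_{\mathrm{aff}F}\,x_\tau=\Pi_{\mathrm{aff}F}\,x.$$
The continuous map $\tau\mapsto\Pi_Cx_\tau$ on $[0,\infty)$ thus takes finitely many values, so it is constant. This proves $\Pi_C\circ\mathrm{prox}_\tau=\Pi_C$ for all $\tau$. Since $\xi(s;x)=\lim_i\mathrm{prox}_{s/i}^{\,i}\,x$, the map $\Pi_C$ is also constant along the flow. Hence $J_\theta=\Pi_C\circ J_\theta=\Pi_C$ for every $\theta$. □

### 2.3. Linear complementarity systems

Let $\Omega=R^m_+$ and $K=S(0)$. Both $K$ and $D$ are convex polyhedral cones, and $K=-N_D(0)$. Hence $D$ is the dual cone $K^*$, and
$$\tfrac12\mathrm{dist}(q,D)^2=\tfrac12\|\Pi_K(-q)\|^2=\max_{z\in K}\left\{-z^Tq-\tfrac12\|z\|^2\right\}.\tag{2.7}$$

Suppose for a moment that $M$ is a Z-matrix, so that its off-diagonal entries are nonpositive. For $y\in K$, complementarity gives $(My)_i=0$ where $y_i>0$, and the sign pattern gives $(My)_i=0$ where $y_i=0$. So $K=R^m_+\cap\ker M$. The matrix $M$ is block diagonal along the irreducible blocks of $M+M^T$. By the Perron–Frobenius theorem, the kernel of each block of $M+M^T$ is trivial or spanned by a positive vector. Since $\ker M\subseteq\ker(M+M^T)$, the cone $K$ is generated by orthonormal vectors $u^1,\dots,u^\ell\ge0$. For $M=0$ they are the coordinate vectors.

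**Theorem 2.5.** *Let $\Omega=R^m_+$ and $0\le\theta<\infty$.*

*(1) If $Q$ has full row rank, then $J_\theta=\Pi_C$ if and only if $\Pi_K(QBF)\subseteq F$ for every face $F$ of $K$. For $M=0$, this holds if and only if $QB$ is a Z-matrix.*

*(2) If $M$ is a Z-matrix and $Q$ is arbitrary, put $a_j=Q^Tu^j$. Then $J_\theta=\Pi_C$ for every value of $g(0)$ with $C\ne\emptyset$ if and only if $a_j^Ta_l\le0$ whenever $a_j$ and $a_l$ are linearly independent.*

*Proof.* We check condition (3) of Theorem 2.4.

(1) Write $x=\eta-Q^Tu$, where $\eta=\Pi_Cx$, $w=Q\eta+g(0)\in K^*$, $u\in K$ and $u^Tw=0$. Because $Q$ has full row rank, $x-\eta$ determines $u$, and for a given $u$ every $w\in K^*\cap u^\perp$ occurs. By (2.2) and (2.7),
$$\Psi(x)=\max_{z\in K}\left\{z^TQBu-z^Tw-\tfrac12\|z\|^2\right\}.$$
For $w=0$ the unique maximizer is $\Pi_K(QBu)$. Since $z^Tw\ge0$ on $K$, the value at $w$ equals the value at $0$ exactly when $w^T\Pi_K(QBu)=0$. The faces of $K$ are the sets $K\cap w^\perp$ with $w\in K^*$, which proves the first assertion. For $K=R^m_+$ the condition says that $(QBu)_j\le0$ whenever $u\ge0$ and $u_j=0$. This is the Z-property.

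(2) Put $\gamma_j=(u^j)^Tg(0)$. Then
$$C=\{x:\ a_j^Tx+\gamma_j\ge0\ \ \forall j\},\qquad\Psi(x)=\tfrac12\sum_j\min\{0,a_j^Tx+\gamma_j\}^2.$$
Assume the sign condition, and let $\nu\in N_C(\eta)\cap N_C(\eta')$. Write $\nu=-\sum_{j\in\mathcal I}\lambda_ja_j$, where $\lambda_j>0$, $a_j\ne0$, and constraint $j$ is active at $\eta$ for $j\in\mathcal I$. From $\nu^T(\eta'-\eta)=0$ we get $a_j^T(\eta'-\eta)=0$ for $j\in\mathcal I$.

If $a_l$ is a multiple of some $a_j$ with $j\in\mathcal I$, the $l$th term of $\Psi$ takes the same value at $\eta+\nu$ and $\eta'+\nu$. Otherwise $a_l^T\nu\ge0$, and that term vanishes at both points. So condition (3) holds.

Conversely, let $a_j$ and $a_l$ be independent with $a_j^Ta_l>0$. Choose $\eta'$ with $a_j^T\eta'=0<a_l^T\eta'$. Choose $g(0)$ so that $\gamma_j=\gamma_l=0$ and the remaining $\gamma_i$ are large. Then $-a_j$ is normal to $C$ at both $0$ and $\eta'$, but $\Psi(\eta'-a_j)<\Psi(-a_j)$. □

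**Remark 2.1.** *The maps $J_\theta$ and $\Pi_C$ are continuous. When the criterion fails, they therefore differ on a nonempty open set of initial states.*

## 3. Regularized time-stepping method

In this section $c$ denotes constants that may depend on the data and on $x^0$, but not on $h$ or $\mu$. We put $\tau=h/\mu$ and $\rho_0=\rho(0,x^0)$.

**Lemma 3.1.** *There is an $h_0>0$ such that (1.2) is uniquely solvable for $0<h\le h_0$ and $0<\mu\le1$. Its solution satisfies*
$$x^{i+1}=x^i+\tau Q^Tv(t_{i+1},x^{i+1})+he^{i+1},\qquad\|x^i\|\le c,\quad\|e^{i+1}\|\le c,\tag{3.1}$$
$$\|y^i\|\le c+\rho_0\,\mu^{-1}(1+a\tau)^{-i}\le c+\frac{\rho_0}{at_i}\qquad(i\ge1),\tag{3.2}$$
$$\|x^j-x^i\|\le c(t_j-t_i)+c\rho_0(1+a\tau)^{-i}\qquad(j\ge i).\tag{3.3}$$

*Proof.* The map $x\mapsto x-h(1-\sigma)Ax-hBS_\mu(Qx+g(t_{i+1}))$ is continuous. By (2.3), it is strongly monotone when $h(\|A\|+\beta)<1$. Each step therefore has exactly one solution.

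By Lemma 2.1(c), $y^i=\mu^{-1}v(t_i,x^i)+z^i$ with $\|z^i\|\le c(1+\|x^i\|)$. The vector $-v$ is normal to $D$, so $Bv=Q^Tv$ by (2.2). This gives the recursion in (3.1), with $\|e^{i+1}\|\le c(1+\|x^i\|+\|x^{i+1}\|)$.

By the first inequality in (2.4), there are points $\eta^i\in C(t_i)$ with $\eta^0=\Pi_Cx^0$ and $\|\eta^{i+1}-\eta^i\|\le ch$. Subtract $\eta^{i+1}$ from the recursion and take the inner product with $x^{i+1}-\eta^{i+1}$. The second inequality in (2.4) gives
$$\|x^{i+1}-\eta^{i+1}\|\le\|x^i-\eta^i\|+ch(1+\|x^i\|+\|x^{i+1}\|).$$
For small $h_0$, the discrete Gronwall inequality yields the bounds in (3.1).

Put $\rho_i=\rho(t_i,x^i)$. By (2.5),
$$(1+a\tau)\rho_{i+1}\le\rho(t_{i+1},x^i+he^{i+1})\le\rho_i+ch.$$
Hence $\rho_i\le\rho_0(1+a\tau)^{-i}+c\mu$. Together with
$$(1+a\tau)^{-i}\le\frac1{ai\tau}=\frac{\mu}{at_i},\tag{3.4}$$
this proves (3.2). Summing (3.1) and using $\sum_{l>i}\tau(1+a\tau)^{-l}=a^{-1}(1+a\tau)^{-i}$ gives (3.3). □

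**Lemma 3.2.** *For fixed $h\le h_0$, the least-norm method is well defined, and its iterates are the limits of the regularized iterates as $\mu\downarrow0$.*

*Proof.* Suppose the assertion holds up to index $i$. By (3.1) and (3.2), $(x^{i+1},y^{i+1})$ stays bounded as $\mu\downarrow0$. Any cluster point $(\bar x,\bar y)$ solves the step with $\mu=0$. By (2.3), all solutions of that step have the state $\bar x$. With $p=Q\bar x+g(t_{i+1})$, their multipliers form the set
$$\{y\in S(p):\ By=B\bar y\}=S(p)\cap(\bar y+\ker Q^T),$$
where we used (2.2). By Lemma 2.2 with $g_k=\bar g$, the point $\bar y$ is its least-norm element. □

From now on $h_k\to0$ and $\mu_k\to0$, with $\mu_k\ge0$. We abbreviate $(x_k,y_k)=(x^{h_k}_{\mu_k},y^{h_k}_{\mu_k})$ and omit the index $k$ on grid quantities.

**Theorem 3.3.** *Let $h_k/\mu_k\to\theta\in[0,\infty]$. Then (1.1) with initial state $J_\theta x^0$ has a weak solution. Its state $x$ satisfies, for every $\delta\in(0,T)$,*
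$$x_k\to x\ \text{ uniformly on }[\delta,T],\qquad\dot x_k\to\dot x\ \text{ in }L^2(\delta,T).$$
*If $x^0\in C$, one may take $\delta=0$, and $h_k/\mu_k$ need not converge.*

*Proof.* By Lemma 3.2, a value $\mu_k=0$ can be replaced by one in $(0,h_k^2)$ that changes the iterates by at most $h_k^2$. So we assume $\mu_k>0$. Since the state of (1.1) is unique, it suffices to show that every subsequence has a further subsequence with the stated properties. If $x^0\in C$, then $\rho_0=0$ and $J_\theta x^0=x^0$, and the argument below is valid with $\delta=0$.

*Step 1: passage to the limit.* By Lemma 3.1, along a subsequence $x_k\to x$ uniformly on $[\delta,T]$ and $y_k\to y$ weakly in $L^2(\delta,T)$, for every $\delta>0$. By (3.4) and the geometric sum used for (3.3), the term $\mu^{-1}(1+a\tau)^{-i}$ in (3.2) tends to zero in $L^1(\delta,T)$. Hence $\|y(t)\|\le c$ almost everywhere. The differential equation passes to the limit, and $x$ extends to a Lipschitz function on $[0,T]$.

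Put
$$q^i=Qx^i+g(t_i),\qquad p^i=q^i+\mu y^i,\qquad p(t)=Qx(t)+g(t).$$
Then $y^i\in S(p^i)$, and $p^i-p(t_i)\to0$ uniformly for $t_i\ge\delta$. For $(p',y')$ in the graph of $S$, the inequality $\langle y^i-y',p^i-p'\rangle\le0$ passes to the weak limit. Using a countable dense subset of the graph and maximality, we obtain $y(t)\in S(p(t))$ almost everywhere. Thus $(x,y)$ is a weak solution, $p(t)\in D$ for all $t$, and $x(0)\in C$.

*Step 2: the initial value.* For any indices $i=i_k$ with $t_i\to0$, (3.3) gives
$$\limsup_k\|x(0)-x^i\|\le c\limsup_k(1+a\tau)^{-i}.\tag{3.5}$$

Let $\theta<\infty$. By (3.1), $x^{i+1}=\mathrm{prox}_\tau(x^i+\epsilon^{i+1})$ with $\|\epsilon^{i+1}\|\le c(h+\tau t_{i+1})$. Since $\mathrm{prox}_\tau$ is nonexpansive,
$$\|x^i-\mathrm{prox}_\tau^{\,i}\,x^0\|\le ct_i(1+i\tau).$$
If $\theta>0$, fix $i$. Then (3.5) gives $\|x(0)-\mathrm{prox}_\theta^{\,i}x^0\|\le c(1+a\theta)^{-i}$, and we let $i\to\infty$. If $\theta=0$, fix $s>0$ and take $i=\lceil s/\tau\rceil$. Then $t_i\to0$, and $\mathrm{prox}_\tau^{\,i}x^0\to\xi(s;x^0)$ by convergence of the implicit Euler method. So $\|x(0)-\xi(s;x^0)\|\le ce^{-as}$, and we let $s\to\infty$. In both cases $x(0)=J_\theta x^0$.

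Let $\theta=\infty$. Then (3.5) gives $x^1\to x(0)$, and so $\Pi_Dq^1\to p(0)$. Since $D$ is polyhedral, for large $k$ we have
$$x^0+he^1-x^1\in Q^TN_D(\Pi_Dq^1)\subseteq Q^TN_D(p(0))\subseteq N_C(x(0)).$$
Hence $x^0-x(0)\in N_C(x(0))$, that is, $x(0)=\Pi_Cx^0$.

*Step 3: an energy inequality.* Fix $\delta$; constants may now depend on it. Let $q_k$ be the piecewise linear interpolant of the $q^i$. We claim that
$$\limsup_k\int_\delta^T\langle y_k,\dot q_k\rangle\,dt\le\int_\delta^T\langle y,\dot p\rangle\,dt.\tag{3.6}$$
The map $-S$ need not be a subdifferential, but by Lemma 2.1(b) it is locally close to one.

Fix $\varepsilon\in(0,1)$. By compactness, $[\delta,T]$ splits into finitely many intervals $I=[t',t'']$, for each of which there is a $\bar q\in D$ with
$$p(t)\in U(\bar q),\qquad\|p(t)-\bar q\|<\varepsilon\qquad(t\in I).$$
For large $k$ the same holds for all $p^i$ with $t_i\in I$. By Lemma 2.1(b), the points $w^i=\Pi_{S(\bar q)}((\bar q-q^i)/\mu)$ satisfy $\|w^i-y^i\|\le2L\varepsilon$.

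Let $b$ bound $\|y_k\|$ and $\|y\|$ on $[\delta,T]$, and put $Z=\{w\in S(\bar q):\|w\|\le b+2L\}$. Define
$$\varphi_\mu(q)=\max_{w\in Z}\left\{\langle w,\bar q-q\rangle-\tfrac\mu2\|w\|^2\right\}.$$
Then $\varphi_\mu\to\varphi_0$ uniformly, and $\varphi_0$ is Lipschitz. The maximum at $q^{i+1}$ is attained by $w^{i+1}$. Testing the maximum at $q^i$ with the same point gives
$$\langle w^{i+1},q^{i+1}-q^i\rangle\le\varphi_\mu(q^i)-\varphi_\mu(q^{i+1}).$$
We sum over the steps contained in $I$. Since $\dot q_k$ is bounded on $[\delta,T]$,
$$\limsup_k\int_I\langle y_k,\dot q_k\rangle\,dt\le\varphi_0(p(t'))-\varphi_0(p(t''))+c\varepsilon|I|.$$

For almost every $t\in I$, Lemma 2.1(b) provides a maximizer $w\in Z$ for $\varphi_0(p(t))$ with $\|w-y(t)\|\le L\varepsilon$. The function $s\mapsto\varphi_0(p(s))-\langle w,\bar q-p(s)\rangle$ has a minimum at $s=t$. Hence $(\varphi_0\circ p)'(t)=-\langle w,\dot p(t)\rangle$ whenever both derivatives exist. It follows that
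$$\varphi_0(p(t'))-\varphi_0(p(t''))\le\int_I\langle y,\dot p\rangle\,dt+c\varepsilon|I|.$$
The constants do not depend on $I$ or $\varepsilon$. Summing over $I$ and letting $\varepsilon\downarrow0$ proves (3.6).

*Step 4: strong convergence.* For $t>0$, all cluster points of $y_k(t)$ lie in $S(p(t))$. By (2.2), $B-Q^T$ is constant on this set. So $(B-Q^T)y_k\to(B-Q^T)y$ almost everywhere, and hence in $L^2(\delta,T)$. The averages of $\dot g$ over the grid intervals converge to $\dot g$ in $L^2$. Therefore
$$\dot q_k=QQ^Ty_k+\zeta_k,\qquad\dot p=QQ^Ty+\zeta,\qquad\zeta_k\to\zeta\ \text{ in }L^2(\delta,T).$$
Now (3.6) gives $\limsup_k\|Q^Ty_k\|_{L^2}\le\|Q^Ty\|_{L^2}$. Thus $Q^Ty_k\to Q^Ty$ strongly. Consequently $By_k\to By$ and $\dot x_k\to\dot x$ in $L^2(\delta,T)$. □

For almost every $t$, the multipliers compatible with the state $x$ form the nonempty closed convex set
$$Y(t)=\{u\in S(p(t)):\ Bu=\dot x(t)-Ax(t)-f(t)\}.$$
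By (2.2), $Y(t)=S(p(t))\cap(u+\ker Q^T)$ for each $u\in Y(t)$. We call its least-norm element $y^\dagger(t)$ the *least-norm multiplier*.

**Theorem 3.4.** *In the setting of Theorem 3.3, assume one of the following.*

*(1) $g\in W^{r,\infty}(0,T)$ for an integer $r\ge1$, and $h_k^r=O(\mu_k)$.*

*(2) The Lipschitz function $g$ is real analytic off a finite set. Here $\mu_k=0$ is allowed.*

*Then $y_k\to y^\dagger$ in $L^s(\delta,T)$ for all $s\in[1,\infty)$ and $\delta\in(0,T)$. If $x^0\in C$, one may take $\delta=0$.*

*Proof.* As before, we may assume $\mu_k>0$ and pass to subsequences. By Step 4 of the previous proof, we may also assume $By_k\to By$ almost everywhere. Then, for almost every $t$, all cluster points of $y_k(t)$ lie in $Y(t)$. By dominated convergence, it suffices to show that they equal $y^\dagger(t)$.

Call two times $t$ and $t'$ equivalent if $p(t)$ and $p(t')$ belong to exactly the same sets $D_j$. There are finitely many classes. So all but countably many $t$ are accumulation points of their own class.

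Let $t'$ be equivalent to $t$, and let $u\in S(p(t))$. A polyhedron $\Gamma_j$ containing $(p(t),u)$ also contains a point above $p(t')$. By Lemma 2.1(a), $u$ minimizes $\langle\cdot,p(t')-p(t)\rangle$ over $S(p(t))$. Since $u$ was arbitrary, this linear function is constant on $S(p(t))$. For $d\in Y(t)-Y(t)$ we also have $Q^Td=0$. Hence
$$\psi_d(t'):=\langle d,g(t')-g(t)\rangle=0\qquad\text{for all }t'\text{ equivalent to }t.$$
Thus, for almost every $t$, the zeros of every $\psi_d$ accumulate at $t$.

In case (1), $g$ has at almost every $t$ a Taylor expansion of order $r$ with remainder $o(|t'-t|^r)$. The Taylor polynomial of $\psi_d$ must vanish, so $\psi_d(t')=o(|t'-t|^r)$. In case (2), $\psi_d$ vanishes near $t$, for almost every $t$.

Let $t_i$ be the first grid point with $t_i\ge t$, so that $y_k(t)=S_{\mu_k}(Qx^i+g(t_i))$. In both cases $\psi_d(t_i)=o(\mu_k)$. Lemma 2.2 now shows that every cluster point of $y_k(t)$ is $y^\dagger(t)$. □

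**Remark 3.1.** *For fixed $\mu>0$, the regularized DVI of [6] is a Lipschitz differential equation, and (1.2) converges to its solution $(x_\mu,y_\mu)$ as $h\to0$. A diagonal argument therefore extends Theorems 3.3 and 3.4 to $(x_\mu,y_\mu)$, with $\theta=0$ and any Lipschitz $g$. In particular, under (A1) and (A2) and with $x^0\in C$, the strong convergence assumed in [6, Theorems 2.8(1) and 2.10] always holds, and the limit has exactly least norm.*

We can now determine which parameter choices give both the standard jump and the least-norm multiplier.

**Theorem 3.5.** *Fix an integer $r\ge1$ and a sequence $(h_k,\mu_k)\to(0,0)$ with $\mu_k\ge0$. The following statements are equivalent.*

*(1) For every system (1.1) satisfying (A1) and (A2) with $g\in W^{r,\infty}$, every $x^0$ and every $\delta\in(0,T)$, the pair $(x_k,y_k)$ converges in $L^2(\delta,T)$ to the state starting at $\Pi_Cx^0$ and its least-norm multiplier.*

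*(2) $h_k^r=O(\mu_k)$ and $\mu_k=o(h_k)$.*

*Moreover, if $\mu_k\equiv0$, there is such a system, with $g\in C^\infty$ and $x^0\in C$, for which no subsequence of $y_k$ converges even weakly to $y^\dagger$.*

*Proof.* Theorems 3.3 and 3.4 show that (2) implies (1).

Suppose that $\mu_k=o(h_k)$ fails. Along a subsequence $h_k/\mu_k\to\theta<\infty$. Take the LCS with $A$, $M$, $f$ and $g$ all zero and
$$Q=B^T=\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix},\qquad QB=\begin{pmatrix}2&1\\1&2\end{pmatrix}.\tag{3.7}$$
By Theorem 2.5, $J_\theta x^0\ne\Pi_Cx^0$ for some $x^0$. Every consistent state is an equilibrium, so Theorem 3.3 shows that (1) fails.

Suppose that $h_k^r=O(\mu_k)$ fails. Let $\varepsilon_k=2^{-k-3}$ for $k\ge1$. After passing to a subsequence of $(h_k,\mu_k)$ and renumbering, we have $h_k\le1$ and
$$\mu_k\le\alpha_k:=2^{-k}(\varepsilon_kh_k)^r.$$
Choose a smooth $\chi\ge0$ with support in $(-1,1)$ and $\chi(0)=1$. In Example 1.1 take
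$$\gamma(t)=\sum_{k\ge1}\alpha_k\sum_{i}\chi\!\left(\frac{t-ih_k}{\varepsilon_kh_k}\right).$$
The series converges in $C^r$. The set $\{\gamma>0\}$ has measure at most $2T\sum_k\varepsilon_k=T/4$. Hence the second component of $y^\dagger$ equals $\frac12$ on a set of measure at least $3T/4$.

On the $k$th grid we have $x^i\ge-\mu_k$ for all $i$. For $\mu_k=0$ this is the first constraint. For $\mu_k>0$ it follows by induction, because $x^{i+1}<-\mu_k$ would give $y_1^{i+1}>1$ and hence $x^{i+1}>x^i$. Since $\gamma(t_i)\ge\alpha_k\ge\mu_k$ and $\alpha_k>0$, complementarity forces $y^i_2=0$. The second component of $y_k$ is therefore identically zero, and (1) fails.

If $\mu_k\equiv0$, no subsequence is needed and we may take $\alpha_k=2^{-k}(\varepsilon_kh_k)^k$. Then $\gamma\in C^\infty$, which proves the last assertion. □

**Remark 3.2.** *For $r=1$ no sequence satisfies (2). For $g\in W^{2,\infty}$ the choice $\mu=h^2$ always gives the minimum-energy jump and the least-norm multiplier. Neither iterated limit has this property: letting $h\to0$ first can change the jump, and letting $\mu\to0$ first can change the multiplier.*

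## 4. Examples

### 4.1. A circuit with two diodes

The data (3.7) describe three unit capacitors and two ideal diodes, whose reverse voltages are the components of $q=Qx$. Let $x^0=-(1,1,0)^T$. Then $Qx^0=-(2,1)^T$ and $\Pi_Cx^0=0$, so the least-norm method discharges all three capacitors.

For $\theta=0$ the voltages follow $q'=QB(-q)_+$. While both are negative,
$$-q(s)=\tfrac32e^{-3s}(1,1)^T+\tfrac12e^{-s}(1,-1)^T.$$
The second voltage reaches zero when the first equals $-1/\sqrt3$. After that, $q$ moves in the direction $(2,1)^T$ and tends to $(0,1/(2\sqrt3))^T$.

For $\theta=1$ the first iterate has $q=-(\frac58,\frac18)^T$. Only the first diode conducts in later steps, and $q$ tends to $(0,\frac3{16})^T$. Since the states stay in the range of $Q^T$, we obtain
$$J_\infty x^0=0,\qquad J_1x^0=\frac1{16}(1,-1,2)^T,\qquad J_0x^0=\frac1{6\sqrt3}(1,-1,2)^T.$$
Thus the choices $\mu=h^2$, $\mu=h$ and $\mu=\sqrt h$ converge to three different constant states on $(0,T]$.

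### 4.2. The size of the discrepancy

For every finite $\theta$, the constant $1$ in (2.6) is best possible, even for $n=2$. Let $\omega=\pi/(2m)$ and $e(\alpha)=(\cos\alpha,\sin\alpha)^T$. Take an LCS with $M=0$, $g=0$ and $B=Q^T$, where the $j$th row of $Q$ is $\epsilon_je(j\omega+\pi/2)^T$ with $\epsilon_j>0$, for $j=1,\dots,m$. For $x^0=e(0)$ we have $\Pi_Cx^0=0$.

Put $\eta^j=(\cos\omega)^je(j\omega)$, and let $J^{(j)}$ be the map $J_\theta$ built from the first $j$ rows, with $J^{(0)}=I$. The point $\eta^j$ is the projection of $\eta^{j-1}$ onto the $j$th half-plane, and the segment between them satisfies the first $j-1$ constraints. Hence $J^{(j)}\eta^{j-1}=\eta^j$.

As $\epsilon_j\downarrow0$, any fixed iterate (or the flow at a fixed time) for $j$ rows tends to the one for $j-1$ rows. The map $J^{(j)}$ is nonexpansive and constant along its own iterates or flow. Therefore
$$\limsup_{\epsilon_j\downarrow0}\|J^{(j)}x^0-\eta^j\|\le\|J^{(j-1)}x^0-\eta^{j-1}\|.$$
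Choosing $\epsilon_1,\dots,\epsilon_m$ in turn, we can bring $\|J_\theta x^0-\Pi_Cx^0\|$ arbitrarily close to $\cos^m(\pi/(2m))$. This tends to $1=\|x^0-\Pi_Cx^0\|$ as $m\to\infty$.

### 4.3. The role of passivity

In Example 1.1 take $\gamma\equiv0$ and change $B$ to $(1,2)$. The variational inequality is still monotone and $x\equiv0$ is still the state, but (A1) fails. The least-norm method returns $y^\dagger=(\frac15,\frac25)^T$ at every step. The regularized DVI has
$$y_\mu(t)=\tfrac13\left(1-e^{-3t/\mu}\right)(1,1)^T\to\left(\tfrac13,\tfrac13\right)^T\qquad(t>0).$$
So monotonicity alone does not make the two methods agree, even for constant data. Since $\frac29>\frac15$, the example also shows that the norm bound in [6, Theorem 2.11] requires a further hypothesis on the system.
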